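# Graphical Games and Their Nearest Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential component of a graphical game is a least-squares projection, and it links only players at distance at most two. We ask whether this locality survives when games are compared by their maximum pairwise difference. It does not: every connected undirected graph carries a finite game all of whose nearest potential games have a complete minimal graph. We then study the worst-case factor, over arbitrary finite action sets, that is lost by allowing only interactions of range $r$. For maximum degree $d$ and $r\ge2$ it is at most $2d$. For pairwise-separable games on a $d$-regular graph of girth larger than $3r$, it lies between $d/2$ and $(d+1)/2$. On a bounded-degree family of graphs, it tends uniformly to one as $r$ grows if and only if the family is uniformly locally amenable.

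## 1. Introduction

In a graphical game (Kearns et al., 2001), a network records whose actions matter to whom. When such a game has an exact potential, the potential inherits the network: it is a sum of terms supported on cliques (Babichenko and Tamuz, 2016). For a general $\mathcal G$-game, Arditti et al. (2020a,b) proved that the potential component of Candogan et al. (2011) is graphical on the graph $\mathcal G^\triangle$ obtained by turning neighbourhoods into cliques. Projecting on potential games thus reveals hidden interactions, but only at short range.

That projection is optimal in the least-squares sense. Guarantees on equilibria and learning depend instead on the largest error made on a single unilateral deviation, the *maximum pairwise difference* (Candogan et al., 2013). A function with error at most $\alpha$ is called an $\alpha$-potential, and its maximizers are pure $\alpha$-equilibria. Guo et al. (2024) and Rokade et al. (2025) construct explicit $\alpha$-potentials for network games and bound their error by the asymmetry of the interactions. Chen and Maheshwari (2026) minimize the error within a prescribed class of functions. We know of no work that compares the best local function with the best unrestricted one.

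In this paper we ask how far the hidden interactions of a nearest potential game reach, and what is lost by cutting them off. Theorem 1 shows that, on any connected undirected graph, they can join every pair of players. We therefore introduce the *price of locality*, the worst-case ratio between the best error at range $r$ and the best error overall.

Our main result, Theorem 2, determines this price up to an additive $1/2$ for pairwise-separable games on $d$-regular graphs of girth larger than $3r$. It is about $d/2$, whatever the range. It follows that the potential component has, up to an absolute constant, the best worst-case guarantee in terms of the degree that any bounded range allows. Theorem 3 bounds the price on an arbitrary graph by geometric quantities, and identifies the bounded-degree families on which it tends to one.

Several ideas have precedents elsewhere. Value functions of factored decision processes need not be factored (Koller and Parr, 1999). Locally consistent permutation constraints yield integrality gaps (Charikar et al., 2009), while random decompositions yield approximation schemes (Romero et al., 2023). We adapt both devices. The additional difficulty is that we must control closed walks of strategy profiles of arbitrary length, rather than single assignments. Amenability has also been shown to govern a different game-theoretic problem, local coordination (Hutchcroft et al., 2026).

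## 2. Graphical games and approximate potentials

### 2.1 Graph-theoretic notation

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is an undirected graph on $\mathcal V=\{1,\dots,n\}$, with $m\ge1$ links and degrees at most $d$. Our upper bounds apply to directed graphs once directions are forgotten. The open and closed neighbourhoods of $i$ are $\mathcal N_i$ and $\mathcal N_i^\bullet$. We write $m(B)$ for the number of links inside $B$, and $m(B,B')$ for the number between disjoint sets $B$ and $B'$.

Distances and diameters are always measured in $\mathcal G$. The graph $\mathcal G^r$ joins distinct nodes at distance at most $r$, so that $\mathcal G^2=\mathcal G^\triangle$.

Two quantities measure how hard it is to cut $\mathcal G$ into small pieces. The first is
$$h_r(\mathcal G)=\max_{\emptyset\ne W\subseteq\mathcal V}\ \min_{\substack{\emptyset\ne B\subseteq W\\ \operatorname{diam}B\le r}}\frac{m(B,W\setminus B)}{|B|}.$$
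The second, $p_r(\mathcal G)$, is the least $p$ such that some random partition of $\mathcal V$ into sets of diameter at most $r$ splits each ball of radius two with probability at most $p$.

A family $\mathcal F$ of graphs with degrees at most $d$ is *uniformly locally amenable* if $\sup_{\mathcal G\in\mathcal F}h_r(\mathcal G)\to0$ as $r\to\infty$. This is equivalent to Yu's Property A (Elek, 2021).

### 2.2 Graphical games

Player $i$ has a finite action set $\mathcal A_i$ and a utility $u_i$ on $\mathcal X=\prod_j\mathcal A_j$. We call $u$ a *$\mathcal G$-game* if each $u_i$ depends only on the actions in $\mathcal N_i^\bullet$. It is *pairwise-separable* if $u_i(x)=\sum_{j\in\mathcal N_i}u_{ij}(x_i,x_j)$ for every $i$.

A *move* of $i$ is a pair $(x,y)$ of profiles differing exactly in entry $i$, and its *gain* is $u_i(y)-u_i(x)$. A *walk* is a sequence of consecutive moves. Let $\|u\|$ be the largest gain of a move. Moves can be reversed, so this is a seminorm, and $\|u-v\|$ is the maximum pairwise difference between $u$ and $v$. For $\phi:\mathcal X\to\mathbb R$, let $u-\phi$ be the game with utilities $u_i-\phi$. Then $\|u-\phi\|$ is the distance from $u$ to any game with potential $\phi$.

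The games with potential $\phi$ form a strategic equivalence class. We denote its minimal graph, in the sense of Arditti et al. (2020a), by $\mathcal G_\phi$. Players $i$ and $j$ are unlinked in $\mathcal G_\phi$ exactly when the increments of $\phi$ along moves of $i$ do not depend on $x_j$.

Fix a reference profile $z$, and let $x^S$ agree with $x$ on $S$ and with $z$ elsewhere. For any function $f$, Möbius inversion gives
$$f(x^B)=\sum_{S\subseteq B}f_S(x),\qquad\text{where}\quad f_S(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(x^T).\tag{1}$$
If $S$ contains two players unlinked in $\mathcal G_\phi$, the terms of $\phi_S$ cancel in groups of four. Hence $\mathcal G_\phi\subseteq\mathcal G^r$ if and only if $\phi$ is a sum of functions, each depending on a set of players of diameter at most $r$. We then say that $\phi$ has *range $r$*.

### 2.3 Distance from potential games

For $r\ge1$, define
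$$\alpha(u)=\min_\phi\|u-\phi\|,\qquad \alpha_r(u)=\min_{\phi\text{ of range }r}\|u-\phi\|.$$
For fixed $d$, $r$ and number of actions, $\alpha_r(u)$ is the value of a linear program of size $O(n)$, whereas the program defining $\alpha(u)$ has exponential size.

For a $\mathcal G$-game, $\alpha(u)=0$ implies $\alpha_r(u)=0$. The *price of locality* is
$$\kappa_r(\mathcal G)=\sup_u\frac{\alpha_r(u)}{\alpha(u)},$$
where $u$ ranges over non-potential $\mathcal G$-games with arbitrary finite action sets. Restricting to pairwise-separable games defines $\kappa_r^{\rm pw}(\mathcal G)$.

We use the following standard fact. A finite system of inequalities $g(b)-g(a)\ge w(a,b)$, indexed by the arcs of a directed multigraph, is solvable if and only if no cycle has positive total weight $w$. Applied to the graph of moves, it gives a dual description of $\alpha$.

**Lemma 1.** *The number $\alpha(u)$ is the maximum, over closed walks, of the average gain per move.*

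## 3. Locality of nearest potential games

We first show that no graph smaller than the complete one can play the role of $\mathcal G^\triangle$.

**Theorem 1.** *For every connected graph $\mathcal G$ there is a $\mathcal G$-game $u$, with at most $3\binom n2$ actions per player, such that $\mathcal G_\phi$ is complete whenever $\|u-\phi\|=\alpha(u)$.*

Approximation at range two is nevertheless possible, with a loss that does not depend on the number of players.

**Proposition 1.** *Every $\mathcal G$-game satisfies $\alpha_2(u)\le2d\,\alpha(u)$. Its potential component $u_{\mathcal P}$ satisfies $\|u-u_{\mathcal P}\|\le4d\,\alpha(u)$, with $2d$ in place of $4d$ if all action sets have the same size.*

One might expect a longer range to remove this loss. Our main result shows that it need not.

**Theorem 2.** *If $r\ge1$ and $\mathcal G$ has girth larger than $3r$, then*
$$\frac mn\le\kappa_r^{\rm pw}(\mathcal G)\le\kappa_1^{\rm pw}(\mathcal G)\le\frac{d+1}2.$$
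*In particular, if $\mathcal G$ is also $d$-regular, then $d/2\le\kappa_r^{\rm pw}(\mathcal G)\le(d+1)/2$.*

On such regular graphs, all hidden interactions up to range $r$ together improve the worst-case factor by at most $1/2$. The obstruction persists with a bounded number of actions, even if the approximating game may use a sparse network unrelated to $\mathcal G$.

**Corollary 1.** *For every $d\ge3$ and $\epsilon>0$ there is a number $q$ with the following property. For every $k\ge1$, some non-potential pairwise-separable game $u$ on a $d$-regular graph, with $q$ actions per player, satisfies*
$$\|u-\phi\|\ge(d/2-\epsilon)\,\alpha(u)$$
*for all $\phi$ such that $\mathcal G_\phi$ has maximum degree at most $k$.*

We next describe when a longer range does help.

**Theorem 3.** *For every graph $\mathcal G$ with degrees at most $d$ and every $r\ge2$,*
$$1+\frac{h_{r+2}(\mathcal G)}{14d}\le\kappa_r^{\rm pw}(\mathcal G)\le\kappa_r(\mathcal G)\le1+4d\,p_r(\mathcal G).$$

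**Corollary 2.** *For a family $\mathcal F$ of graphs with degrees at most $d$, the following are equivalent.*

- *(a) $\sup_{\mathcal G\in\mathcal F}\kappa_r(\mathcal G)\to1$ as $r\to\infty$.*
- *(b) For every $\epsilon>0$ there is $k$ such that each pairwise-separable game $u$ on a graph of $\mathcal F$ admits a function $\phi$ with $\|u-\phi\|\le(1+\epsilon)\alpha(u)$ and $\mathcal G_\phi$ of maximum degree at most $k$.*
- *(c) $\mathcal F$ is uniformly locally amenable.*

The theorems also give sharp orders of magnitude, with constants depending on $d$. Planar graphs have random partitions into sets of diameter at most $r$ that cut each link with probability $O(1/r)$ (Klein et al., 1993). Randomly shifted cubes do the same for boxes of $\mathbb Z^D$. In both cases $p_r=O(1/r)$. Taking for $W$ a shortest path of length $r+3$ gives $h_{r+2}\ge1/(r+3)$. For connected planar graphs and for boxes, therefore,
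$$\kappa_r(\mathcal G)=1+\Theta(1/r)\qquad\text{for }2\le r\le\operatorname{diam}\mathcal G-3.$$

On an arbitrary graph, the cutting probability can be made $O(r^{-1}\log n)$ (Bartal, 1996), so range $O(\epsilon^{-1}\log n)$ achieves the factor $1+\epsilon$ for $0<\epsilon\le1$. For $d\ge3$ there are $d$-regular graphs of logarithmic girth (Erdős and Sachs, 1963). On these, range $\Omega(\log n)$ is needed for any factor below $d/2$.

### 3.1 Example

Place players $v_0,\dots,v_\ell$ on a line, with $\ell\ge1$. The two end players have actions $\{0,1\}$, and interior players have actions $\{0,1,*\}$. For $s\in\{0,1\}$ and $\bar s=1-s$, let $\omega_s$ be the walk
$$(s,*,\dots,*,\bar s)\ \longrightarrow\ (s,s,\dots,s,s)\ \longrightarrow\ (s,*,\dots,*,s),$$
where in each of the two stages the players switch from left to right.

Call a move *legal* if it agrees, on the mover and her neighbours, with a move of $\omega_0$ or $\omega_1$. Player $v_0$ has no legal move, and the others have the following ones:

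- an interior $v_k$ moves $*\to s$ when her left neighbour plays $s$ and her right neighbour plays $*$ (or $\bar s$ instead, if $k=\ell-1$);
- an interior $v_k$ moves $s\to*$ when her right neighbour plays $s$ and her left neighbour plays $*$ (or $s$ instead, if $k=1$);
- $v_\ell$ moves $\bar s\to s$ when her neighbour plays $s$.

Each configuration of a player's neighbours allows at most one legal switch $a\to b$. When it does, give her utility $-1/2$ at $a$ and $1/2$ at $b$. All other utilities are zero. Legal moves then gain $1$, and other moves gain at most $1/2$.

No closed walk consists of legal moves only. Suppose one does, and call an interior player *$s$-active* if she moves between $*$ and $s$. She then does so in both directions. Each of her interior neighbours therefore plays both $*$ and $s$, and is $s$-active too. Thus all interior players are $s$-active, and $v_0$ constantly plays $s$. It follows that nobody is $\bar s$-active, so $v_{\ell-1}$ never plays $\bar s$. Yet $v_\ell$ plays both of her actions and must move to $\bar s$, a contradiction. If instead no interior player moves, then $v_\ell$ can move in only one direction, which is again impossible. By Lemma 1, $\alpha(u)<1$.

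Now let $v_0$ and $v_\ell$ be unlinked in $\mathcal G_\phi$. The total increments of $\phi$ along $\omega_0$ and $\omega_1$ then cancel. The moves of these two walks have average gain $1$ in $u-\phi$, so $\|u-\phi\|\ge1$. Every nearest potential game thus links the two ends of the line, however long the line is.

## 4. Proofs

### 4.1 Proof of Theorem 1

For each pair $P$ of players, choose a path joining them. Give the players on the path a copy of their actions in the example, and every other player a single action, all tagged by $P$. Let $\mathcal A_i$ be the disjoint union of these sets over all pairs.

A move is now legal if the old and new actions of the mover, and the actions of all her $\mathcal G$-neighbours, have the same tag $P$, and the move is legal for the path of $P$. Each configuration of the neighbours still allows at most one switch, so we define utilities as in the example.

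Along a closed walk of legal moves all tags are constant, and the neighbours of a mover share her tag. The argument of the example, applied to the tag of any mover, therefore excludes such a walk. Hence $\alpha(u)<1$. If a pair $P$ is unlinked in $\mathcal G_\phi$, the walks $\omega_0$ and $\omega_1$ with all tags equal to $P$ give $\|u-\phi\|\ge1$. ∎

### 4.2 Proof of Proposition 1

We average the path formula of Monderer and Shapley (1996). Given a total order $\prec$ on the players, write $x^{\prec j}$ for $x^{\{l:\,l\prec j\}}$, and similarly $x^{\preceq j}$. Let
$$\psi(x)=\sum_j\big[u_j(x^{\preceq j})-u_j(x^{\prec j})\big].$$
The $j$-th term depends only on $\mathcal N_j^\bullet$, so $\psi$ has range two. By telescoping, the gain in $u-\psi$ of a move $(x,y)$ of $i$ is $\sum_{j\succ i}\square_j(u_i-u_j)$, where
$$\square_jf=f(y^{\preceq j})-f(x^{\preceq j})-f(y^{\prec j})+f(x^{\prec j}).$$
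The $j$-th term vanishes if $j\notin\mathcal N_i$ or $x_j=z_j$. Otherwise it is the total gain of the closed walk through $x^{\preceq j},y^{\preceq j},y^{\prec j},x^{\prec j}$. The gain of the move is therefore at most
$$4\alpha(u)\,|\{j\in\mathcal N_i:j\succ i\}|.\tag{2}$$
Averaging over a uniformly random order gives $\alpha_2(u)\le2d\,\alpha(u)$.

The potential component is a similar average (compare Stern and Tettenhorst, 2019). Take $z$ uniform, and order the players by decreasing values of independent exponential variables of rates $|\mathcal A_j|$. Let $\bar\psi=\mathbb E\psi$.

Write $f=\sum_S\hat f_S$ for the orthogonal decomposition in which $\hat f_S$ depends only on $x_S$ and has zero mean in each of these variables. Averaging the $j$-th term of $\psi$ over $z$ retains the terms $\hat u_{j,S}$ for which $j$ is last in $S$. For $S\ne\emptyset$, the $S$-component of $\bar\psi$ is therefore
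$$\frac{\sum_{j\in S}|\mathcal A_j|\,\hat u_{j,S}}{\sum_{j\in S}|\mathcal A_j|}.$$
It follows that $v=u-\bar\psi$ satisfies
$$\sum_j\sum_{a\in\mathcal A_j}\big[v_j(x)-v_j(a,x_{-j})\big]=\sum_S\sum_{j\in S}|\mathcal A_j|\,\hat v_{j,S}(x)=0,$$
which says that $v$ is harmonic. The decomposition into normalized potential, normalized harmonic and non-strategic parts is unique (Candogan et al., 2011, Theorem 4.1), so $\bar\psi$ is a potential of $u_{\mathcal P}$. Both remaining bounds follow from (2), since the order is uniform when the rates are equal. ∎

### 4.3 Proof of Theorem 2

**Upper bound.** We use only that $\mathcal G$ has no triangles. Put $F_i=\sum_{j\in\mathcal N_i}(u_{ij}-u_{ji})$, a function of the action $a$ of $i$ and the configuration $w$ of her neighbours.

Take actions $a_0,\dots,a_k=a_0$ and configurations $w_1,\dots,w_k$. Freeze the players outside $\mathcal N_i^\bullet$ and start at $(a_0,w_k)$. For $t=1,\dots,k$, let the neighbours switch to $w_t$ and then let $i$ switch to $a_t$. This closed walk has at most $k(d+1)$ moves.

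Subtracting $\theta=\sum_{j\in\mathcal N_i}u_j$ from the game does not change the total gain of the walk. No two neighbours of $i$ are adjacent, so their moves gain zero in $u-\theta$, while the moves of $i$ gain the increment of $F_i$. By Lemma 1,
$$\sum_{t=1}^k\big[F_i(a_t,w_t)-F_i(a_{t-1},w_t)\big]\le k(d+1)\alpha(u).$$
The fact preceding Lemma 1 now gives $g_i:\mathcal A_i\to\mathbb R$ such that
$$g_i(b)-g_i(a)\ge F_i(b,w)-F_i(a,w)-(d+1)\alpha(u)\qquad\text{for all }a,b,w.$$
The function $\phi=\frac12\sum_i(u_i+g_i)$ has range one. Along moves of $i$, the increments of $u_i-\phi$ equal those of $\frac12(F_i-g_i)$. Hence $\|u-\phi\|\le\frac{d+1}2\alpha(u)$.

**Lower bound.** Apply the next proposition with $\gamma=1/n$, for which its hypothesis is trivial, and let $K\to\infty$.

**Proposition 2.** *Let $K\ge1$ be an integer, $\eta=1/K$ and $\gamma>0$. There is $q=q(d,K,\gamma)$ with the following property. If $m(W)\le(1+\eta)|W|$ whenever $|W|\le\gamma n$, then some pairwise-separable game on $\mathcal G$, with $q$ actions per player, satisfies $\alpha(u)\le(1+\eta)^5$, and $\alpha_r(u)\ge m/n$ whenever the girth exceeds $3r$.*

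*Proof.* Let all action sets be $[q]=\{1,\dots,q\}$, with $q\ge2$. For each link $\{i,j\}$ choose a permutation $\pi_{ij}=\pi_{ji}^{-1}$ of $[q]$, and set
$$u_j(x)=|\{i\in\mathcal N_j:\ i<j,\ x_j=\pi_{ij}(x_i)\}|.$$
The *lift* is the graph on $\mathcal V\times[q]$ joining $(i,a)$ to $(j,\pi_{ij}(a))$. For a set $U$ of its nodes, let $\tilde m(U)$ be the number of links inside $U$, and let $s_i=|\{a:(i,a)\in U\}|$.

*Step 1: local functions have a large error, for any permutations.* If $j$ is within distance $r$ of $i$, define $\pi_{ij}$ by composing along the unique shortest path. For three nodes at mutual distances at most $r$, the three shortest paths have at most $3r$ links in total and so form a tree. Thus $\pi_{jl}\circ\pi_{ij}=\pi_{il}$.

For each player $i$ we define a random move. Draw a uniform pair of distinct actions $(a,b)$, and put $\xi_j=\pi_{ij}(a)$ and $\xi'_j=\pi_{ij}(b)$ for $j$ within distance $r$ of $i$. Such a player $j$ plays $\xi'_j$ if $j<i$ and $\xi_j$ if $j>i$. More distant players play according to $z$. Player $i$ moves from $a$ to $b$ and gains $|\{j\in\mathcal N_i:j<i\}|$. These $n$ gains sum to $m$.

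Let $S$ have diameter at most $r$. The law of $(\xi_S,\xi'_S)$ is the same for every $i\in S$. The expected increments of $\phi_S$ along the $n$ moves therefore telescope to $\mathbb E[\phi_S(\xi')-\phi_S(\xi)]$, which is zero by symmetry. So if $\phi$ has range $r$, the expected gains in $u-\phi$ also sum to $m$, and $\|u-\phi\|\ge m/n$.

*Step 2: the permutations can be chosen so that*
$$\tilde m(U)\le(1+\eta)^3|U|\qquad\text{whenever }|U|\le(K+2)n.\tag{3}$$

If at most $\gamma n$ of the numbers $s_i$ are nonzero, then for any permutations
$$\tilde m(U)\le\sum_{\{i,j\}\in\mathcal E}\min(s_i,s_j)=\sum_{t\ge1}m(\{i:s_i\ge t\})\le(1+\eta)|U|.\tag{4}$$

Let $M=\lceil(K+2)(d+1)^K/\gamma\rceil$ and $q\ge2M$, and draw the permutations uniformly and independently. A set $U$ with all $s_i\le M$ contains at most $dM^2n$ possible links. Any $t$ of them are all present with probability at most $(2/q)^t$. Hence
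$$\mathbb P\big(\tilde m(U)>|U|+\eta\gamma n\big)\le3^{dM^2n}\,q^{-|U|-\eta\gamma n}.$$
There are $(M+1)^n$ vectors $(s_i)$, each arising from at most $q^{\sum_is_i}$ sets. Choose $q$ so that also $q^{\eta\gamma}>(M+1)3^{dM^2}$. By the union bound, we can fix permutations such that
$$\tilde m(U)\le|U|+\eta\gamma n\qquad\text{whenever all }s_i\le M.\tag{5}$$

Now let $|U|\le(K+2)n$. By (4), we may assume $|U|>\gamma n$. Put $W=\{i:s_i>M\}$. By the choice of $M$, at most $\gamma n$ nodes lie within distance $K$ of $W$. For some $\ell\in\{1,\dots,K\}$, the nodes at distance exactly $\ell$ from $W$ carry at most $\eta|U|$ elements of $U$.

Let $U'$ and $U''$ be the parts of $U$ over the nodes at distance at most $\ell$ and at least $\ell$ from $W$, respectively. Every link inside $U$ lies inside one of them. Applying (4) to $U'$ and (5) to $U''$ gives
$$\tilde m(U)\le(1+\eta)(|U'|+|U''|)+\eta\gamma n\le\big((1+\eta)^2+\eta\big)|U|,$$
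which proves (3).

*Step 3: every closed walk has a small average gain.* First take a closed walk of length $L\le(K+2)n$. Let $\nu(i,a)$ count the moves in which $i$ adopts $a$. This is also the number in which she abandons it.

Say that a link $\{(i,a),(j,b)\}$ of the lift, with $i<j$, is *on* when $x_i=a$ and $x_j=b$. Its contribution to the total gain is the number of times $j$ turns it on minus the number of times $j$ turns it off. This is at most $\nu(j,b)$. As the walk is closed, it also equals the number of times $i$ turns the link off minus the number of times $i$ turns it on, which is at most $\nu(i,a)$. By (3), the total gain is at most
$$\sum_{t\ge1}\tilde m(\{\nu\ge t\})\le(1+\eta)^3L.$$

Given any closed walk, repeat it until its length is a multiple of $Kn$, and cut it into pieces of length $Kn$. Join each cut point to $z$ by a walk of at most $n$ moves, and use these walks to close the pieces. Each connecting walk is used once in each direction, so the added gains cancel. Each closed piece has at most $(K+2)n$ moves. Lemma 1 gives $\alpha(u)\le(1+\eta)^3(1+2\eta)\le(1+\eta)^5$. ∎

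### 4.4 Proof of Theorem 3

**Upper bound.** Write $\alpha=\alpha(u)$. Take $\phi$ with $\|u-\phi\|=\alpha$ and, by Proposition 1, $\psi$ of range two with $\|u-\psi\|\le2d\alpha$. The increments of $\theta=\phi-\psi$ along moves are at most $(2d+1)\alpha$ in absolute value. For a partition $\Pi$ into sets of diameter at most $r$, the function
$$\psi_\Pi(x)=\psi(x)+\sum_{B\in\Pi}\theta(x^B)$$
has range $r$.

Consider a move $(x,y)$ of a player $i\in B$, where $B\in\Pi$. Its gain in $u-\psi$ depends only on the actions within distance two of $i$. If that ball lies in $B$, its gain in $u-\psi_\Pi$ equals the gain of $(x^B,y^B)$ in $u-\phi$, and is at most $\alpha$. In any case it is at most $(4d+1)\alpha$. Averaging $\psi_\Pi$ over an optimal random partition gives $\alpha_r(u)\le(1+4d\,p_r(\mathcal G))\alpha$.

**Lower bound.** We may assume $h=h_{r+2}(\mathcal G)>0$. Let $W$ attain the maximum defining $h$, and give players outside $W$ a single action. Below, links and neighbours are those of the subgraph induced by $W$. Its degrees $d_i$ are positive because $h>0$.

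In our game, players alternate between announcing a common signal and remembering parts of it. Distant links impose incompatible rules on how the signal changes.

*Step 1: the game.* Let $\mathcal K$ be the set of ordered pairs $(e,e')$ of links whose sets of endpoints are at distance larger than $r$. Let $\mathcal K_e$ consist of the pairs containing $e$, and let $c_e\in\mathbb Z_2^{\mathcal K_e}$ be the indicator of those in which $e$ comes first.

An action of $i$ is either a *signal* $\sigma\in\mathbb Z_2^{\mathcal K}$ or a *memory* $\beta=(\beta_e)_{e\ni i}$ with $\beta_e\in\mathbb Z_2^{\mathcal K_e}$. Write $\sigma_e$ for the restriction of $\sigma$ to $\mathcal K_e$, and define
$$\lambda(\sigma)=\sigma,\quad\lambda(\beta)=*,\qquad\rho_e(\sigma)=(0,\sigma_e),\quad\rho_e(\beta)=(1,\beta_e),$$
$$T_e(0,w)=(1,w),\qquad T_e(1,w)=(0,w+c_e).$$
For $e=\{i,j\}$ with $i<j$, set
$$f_{ij}=-f_{ji}=\begin{cases}1&\text{if }\rho_e(x_i)=T_e\rho_e(x_j),\\-1&\text{if }\rho_e(x_i)=\rho_e(x_j)\text{ and }\lambda(x_i)=\lambda(x_j),\\0&\text{otherwise.}\end{cases}$$
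The utilities are $u_i=\frac1{2d_i}\sum_jf_{ij}$, summed over the neighbours of $i$.

*Step 2: $\alpha_r(u)\ge1$.* Draw a uniform signal $\sigma$, and start with each player $i$ holding the memory $(\sigma_e+c_e)_{e\ni i}$. Let the players switch to $\sigma$ in increasing order and then, again in increasing order, to the memories $(\sigma_e)_{e\ni i}$. Every move raises all the mover's terms from $-1$ to $1$, and so gains $1$.

If $S$ has diameter at most $r$, the sets $\mathcal K_e$ of the links meeting $S$ are pairwise disjoint. The corresponding vectors $\sigma_e$ are independent and uniform, so the initial and final profiles have the same law on $S$. A function $\phi$ of range $r$ thus has zero expected increment along the walk, and $\|u-\phi\|\ge1$.

*Step 3: $\alpha(u)\le1-h/(14d)$.* Take a closed walk with $L$ moves, read cyclically. An *incidence* is a move together with a link at the mover. It is *good* if the move raises the mover's term on that link from $-1$ to $1$. If $N$ incidences are not good, the total gain is at most
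$$L-N/(2d).\tag{6}$$

For $e=\{i,j\}$ with $i<j$, list the moves of $i$ and $j$ in cyclic order. Good moves of $i$ take $f_{ij}$ from $-1$ to $1$, and good moves of $j$ take it back. Consecutive good moves in the list therefore belong to different players. *Tie* a move of $i$ to the next move in the list if it and the following five are good. The ties across $e$ form a matching between moves of $i$ and moves of $j$.

A move is tied across $e$ whenever it, its predecessor and its five successors in the list are good. Hence at most $7N$ incidences are untied.

The *record* of a move is $(\lambda(a_0),\dots,\lambda(a_3))$, where $a_0$ is the mover's action before it and $a_1,a_2,a_3$ are the next three actions she adopts. For a tie across $e$, let $a_t$ and $b_t$ be these actions for $i$ and $j$. Then $f_{ij}(a_t,b_t)=-1$ for $t\le3$ and $f_{ij}(a_{t+1},b_t)=1$ for $t\le2$, so
$$\lambda(a_t)=\lambda(b_t),\qquad\rho_e(a_{t+1})=T_e\rho_e(a_t).$$
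Tied moves thus have the same record. This record contains exactly two signals $\sigma$ and $\sigma'$, and they satisfy $\sigma_e+\sigma'_e=c_e$.

Consider a connected component of the graph formed by the moves and their ties. All its moves have the same record. For $(e,e')\in\mathcal K$, the vectors $c_e$ and $c_{e'}$ differ at the coordinate $(e,e')$, so the component cannot contain ties across both links. Its movers therefore form a set of diameter at most $r+2$.

Let $s_i$ count the moves of $i$ in the component, and put $B_t=\{i:s_i\ge t\}$. The number of its untied incidences is at least
$$\sum_{\{i,j\}}|s_i-s_j|=\sum_{t\ge1}m(B_t,W\setminus B_t)\ge h\sum_is_i.$$
Summing over components gives $7N\ge hL$. Together with (6) and Lemma 1, this proves Step 3.

Steps 2 and 3 give $\alpha_r(u)/\alpha(u)\ge1+h/(14d)$. ∎

### 4.5 Proofs of the corollaries

The following lemma turns a sparse approximation into a local one.

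**Lemma 2.** *Let $u$ be a $\mathcal G$-game, and let $\mathcal G_\phi$ have maximum degree at most $k$. For every integer $t\ge1$,*
$$\alpha_{2^t}(u)\le(1+k3^k/t)\,\|u-\phi\|.$$

*Proof.* Put $\delta=\|u-\phi\|$. For $R\in\{2,4,\dots,2^t\}$, let $\psi_R=\sum_{\operatorname{diam}S\le R}\phi_S$. Fix a move of a player $i$. The term $\phi_S$ can change along it only if $S$ is a clique of $\mathcal G_\phi$ containing $i$.

If $\operatorname{diam}S>2$, then $(u_i)_S=0$, so $\phi_S=(\phi-u_i)_S$. By (1), its increment is at most $2^{|S|-1}\delta$ in absolute value. Summing over the cliques containing $i$, the gain of the move in $u-\psi_R$ is at most $(1+3^k)\delta$.

For all but at most $k$ values of $R$, no $\mathcal G_\phi$-neighbour of $i$ has distance from $i$ in $(R/2,R]$. For such $R$, a clique containing $i$ has diameter at most $R$ exactly when it lies in the ball $B$ of radius $R/2$ around $i$. By (1), the increment of $\psi_R$ is then that of $x\mapsto\phi(x^B)$. Since $u_i(x)=u_i(x^B)$, the gain is at most $\delta$. Averaging the $t$ functions $\psi_R$ proves the lemma. ∎

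*Proof of Corollary 1.* Choose $\eta=1/K$ with $\frac d2(1+\eta)^{-6}\ge\frac d2-\epsilon$. We use two facts about a uniformly random $d$-regular graph as $n\to\infty$. For some $\gamma=\gamma(d,\eta)>0$, with probability tending to one, every set $W$ of at most $\gamma n$ nodes satisfies $m(W)\le(1+\eta)|W|$ (Hoory et al., 2006, Theorem 4.16). For each fixed $r$, the girth exceeds $3r$ with probability bounded away from zero (Bollobás, 1980).

Let $q=q(d,K,\gamma)$. Given $k$, put $t=Kk3^k$ and $r=2^t$, and take a graph with both properties. For the game of Proposition 2, Lemma 2 gives
$$\|u-\phi\|\ge\frac{\alpha_r(u)}{1+\eta}\ge\frac d2(1+\eta)^{-6}\alpha(u).\qquad∎$$

*Proof of Corollary 2.* Statement (a) implies (b) because $\mathcal G^r$ has degrees at most $(d+1)^r$. If (b) holds, Lemma 2 gives $\sup_{\mathcal F}\kappa_r^{\rm pw}\to1$, and Theorem 3 gives (c).

Assume (c). We apply Elek (2021, Propositions 2.1 and 3.1), which builds on Romero et al. (2023), to the disjoint union of the graphs. For every $\epsilon>0$ it provides $r$ such that each $\mathcal G\in\mathcal F$ has a random node set $Z$ with two properties: each node belongs to $Z$ with probability at most $\epsilon$, and each component of $\mathcal G-Z$ has at most $r$ nodes.

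Partition $\mathcal V$ into these components and the singletons of $Z$. A ball of radius two is split only if it meets $Z$, so $p_r(\mathcal G)\le(d^2+1)\epsilon$. Theorem 3 now gives (a). ∎

## 5. Conclusion

Under the maximum pairwise difference, the nearest potential games of a graphical game may retain none of its graphical structure. On bounded-degree families, the cost of imposing a long but bounded range vanishes exactly under uniform local amenability. On $d$-regular graphs of large girth, it stays close to $d/2$ for pairwise-separable games.

Two questions remain. For general games and a fixed range $r\ge2$, we locate the worst price at degree $d$ only between $d/2$ and $2d$. Moreover, the lower bound of Theorem 3 uses action sets that grow with the graph, and we do not know whether Corollary 2 holds with a fixed number of actions.
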